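# The Predictive Space of Nonlinear Diffusion Systems

Claude

*Autonomous unpublished manuscript*

## or: When does y tell us everything about x?

### Abstract

In a linear Gaussian predictive system, the law of the predicted series $y$ in general only bounds the $R^2$ of the unobserved predictors, because the correlation between the innovations is unknown. This paper asks how much of that ambiguity is due to linearity. The predictors follow a stationary diffusion, the drift and regression function are smooth with bounded derivatives, and the innovation covariance is constant but unknown.

For one predictor and real-analytic coefficients, all observationally equivalent systems are classified. Two different systems generate the same law only if $y$ is white noise, or both are linear, or they form an explicit pair of nonlinear "twins". In every other case $y$ determines the regression function, the predictor's dynamics, the correlation and $R^2$.

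For $r$ predictors and nonzero correlation, almost every system is the only one with at most $r$ predictors that generates its law. This second result uses a continuous record, or a discrete record if predictors are restricted to be reversible.

## 1 Introduction

Suppose that we know the law of a series $y_t$, and believe it to be predicted by some vector $x_t$ that we have never seen. How much can we learn about $x_t$?

Robertson and Wright (2012) call the set of systems consistent with $y_t$ its *predictive space*. For linear systems without cancelling roots they show that the predictive $R^2$ lies between two values computed from the ARMA representation of $y_t$ (see also Mitchell, Robertson and Wright, 2019). With Gaussian innovations no amount of data on $y_t$ narrows this interval. A stronger predictor can be offset by a different correlation between its innovations and the prediction error. This is why priors on that correlation matter so much in Pástor and Stambaugh (2009). The same multiplicity is central to linear stochastic realization theory (Lindquist and Picci, 2015).

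One might expect the ambiguity to grow when the regression and the predictors' dynamics are unknown functions. For diffusion systems with a constant innovation covariance, this paper shows that it almost always disappears.

Proposition 1 settles the case of one predictor with real-analytic coefficients, using only the discretely sampled series. Unless $y_t$ is white noise or the system is linear, the predictive space has one point or two. The two-point spaces are given by an explicit formula.

Proposition 2 treats any number $r$ of predictors. Start from any system with nonzero innovation correlation, and perturb it within a fixed finite-dimensional family. Almost every perturbed system is identified by its continuous record, among all systems with at most $r$ predictors. The rival systems need not be generic, and their correlation is unrestricted.

The closest identification results restrict the link between the state and the observation noise. Gassiat, Le Corff and Lehéricy (2020) take the two to be independent. Hu and Shum (2012) impose limited feedback together with injectivity conditions. Bu, Hadri and Kristensen (2021) and Wang et al. (2026) observe an invertible transformation of a diffusion without noise. An assumption such as independence already selects a point of the one-predictor linear space, so it removes the problem studied here. The nonlinear realization theory of Hijab (1983) and Veeravalli and Raginsky (2024) starts from the output as a known functional of the driving noise, whereas here only its law is given. Proposition 2 is in the spirit of Takens (1981), with "almost every" understood as in Sauer, Yorke and Casdagli (1991).

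The proofs work with two differential operators whose commutators are familiar from nonlinear filtering (Brockett, 1980). The new step is to apply polynomial identities of vector fields (Razmyslov, 1994) to these operators. The identities eliminate the unknown correlation and leave functions of $x_t$ whose joint law with $y_t$ is observable.

Section 2 sets out the model and three sources of ambiguity. Section 3 states the results, and Section 4 gives examples. Section 5 discusses their limits and Section 6 concludes. Proofs are in the Appendix.

## 2 Nonlinear Predictive Systems

### 2.1 A Predictive System for $y_t$

Let $y_t=Y_t-Y_{t-1}$ for $t=1,2,\dots$, where $Y_0=0$, $x_t\in\mathbb R^r$, and
$$dY_t=\mu(x_t)\,dt+du_t,\qquad dx_t=b(x_t)\,dt+dv_t. \tag{1}$$

**Assumption A1:** *$\mu$ and $b$ are smooth, and each of their derivatives of order at least one is bounded.*

**Assumption A2:** *$x^\top Hb(x)\le C-|x|^2$ for some positive definite $H$ and constant $C$, and $x_t$ is stationary.*

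**Assumption A3:** *$(u_t,v_t)$ is a Brownian motion, independent of $x_0$, with covariance*
$$\Omega=\begin{pmatrix}\sigma^2&c^\top\\ c&\Sigma\end{pmatrix},\qquad \sigma>0,\quad \Sigma \text{ positive definite.}$$

A *system* is a triple $(\mu,b,\Omega)$ satisfying A1 to A3. The matrix $\Omega$ may be singular. The stationary density $p$ of $x_t$ is unique, smooth and positive, and $E\,e^{\epsilon|x_t|^2}<\infty$ for some $\epsilon>0$. The predictive $R^2$ is
$$R^2=\operatorname{var}\big(E[y_1\mid x_0]\big)/\operatorname{var}(y_1).$$

Two systems are *equivalent* if they differ by an invertible affine change of $x$. A system is *linear* if $\mu$ and $b$ are affine, and *analytic* if they are real-analytic. It is *reversible* if $b=\Sigma\nabla U$ for some function $U$.

Every one-predictor system is reversible. For $r=1$ we normalise $\Sigma=1$, so that the innovation correlation is $\rho=c/\sigma$. Primes denote derivatives throughout.

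### 2.2 The Linear Case

Let $r=1$, $b=-\lambda x$ and $\mu=\beta x$, with $\lambda,\beta>0$. Then $y_t$ is a Gaussian ARMA(1,1) process. The spectral density of $dY$ at frequency $\xi$ is proportional to
$$\sigma^2\,\frac{\xi^2+\theta^2}{\xi^2+\lambda^2},\qquad \sigma^2\theta^2=\sigma^2\lambda^2+2\lambda c\beta+\beta^2,\quad \theta\ge0 .$$
For $\theta\ne\lambda$, every value
$$\sigma|\theta-\lambda|\le\beta\le\sigma(\theta+\lambda) \tag{2}$$
gives the same law for a suitable $\rho\in[-1,1]$. Since $R^2$ is proportional to $\beta^2$, this is the continuous-time form of the Robertson–Wright bounds.

### 2.3 Cancelling Systems and Twins

Two further constructions produce ambiguity when $r=1$.

A system is *cancelling* if either $\mu$ or $\mu-2cb$ is constant. Then $Y$ is a Brownian motion with drift, however nonlinear $b$ may be. In the linear case this is cancellation of the AR and MA roots. The nonlinear case is a time-reversal property of the kind used by O'Connor and Yor (2001).[^1]

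For the second construction, take an analytic drift $s$ satisfying A1 and the inequality in A2. Choose constants $a$, $\gamma>0$ and $0<|c|\le\sigma$, and put $q=s+\sqrt{s^2+\gamma^2}$. The *twins* $S_-$ and $S_+$ share $\sigma$ and $c$, and have
$$b_\pm=s\pm\frac{q'}{2q},\qquad \mu_-=a+cq,\qquad \mu_+=a+c\Big(q+\frac{q'}q\Big). \tag{3}$$
They are linked by a Darboux transformation. This is an intertwining of the type studied by Rogers and Pitman (1981) and Diaconis and Fill (1990).

[^1]: The paper meant is O'Connell and Yor (2001), as listed in the References.

## 3 The Predictive Space

**Definition 1 (The predictive space of a law)** *Given a class of systems and a law for the observed series, the predictive space is the set of systems in the class that generate that law. Equivalent systems count as one point.*

### 3.1 One Predictor

**Proposition 1 (Classification)** *Two analytic one-predictor systems generate the same law for $(y_1,y_2,\dots)$ if and only if at least one of the following holds:*

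*a) they are equivalent;*

*b) both are cancelling, and they give $y_t$ the same mean and variance;*

*c) both are linear, and they give $y_t$ the same mean and autocovariances;*

*d) they are equivalent to the two members of a pair of twins (3).*

*In case d) no third analytic one-predictor system generates this law, and $R^2(S_-)<R^2(S_+)$.*

**Proof.** See Appendices A.2 to A.4. ■

No genericity is assumed, and $\rho$ may take any value in $[-1,1]$, including zero.

The twins are easy to rule out. In (3), $q$ diverges in one tail and tends to zero in the other, while $q'/q$ tends to zero in both. Hence:

**Corollary 1** *Consider an analytic one-predictor system that is neither linear nor cancelling. Within the analytic one-predictor class, the law of $y$ determines $|\rho|$ and leaves at most two values for $R^2$. It determines the whole system, up to equivalence, unless $\mu$ has a finite limit in one tail and diverges in the other.*

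### 3.2 Any Number of Predictors

Given a system $S=(\mu,b,\Omega)$ and a pair of polynomials $P=(P_1,P_2)$, define the system
$$S_P=\Big(\mu+e^{-|x|^2}P_1,\;\; b+\Sigma\nabla\big(e^{-|x|^2}P_2\big),\;\;\Omega\Big).$$

**Proposition 2 (Almost every system is identified)** *For each $r\ge 1$ there is an integer $d$ with the following property. Let $S$ be any system with $r$ predictors and $c\neq0$. Then for Lebesgue-almost every pair $P$ of polynomials of degree at most $d$:*

*a) every system with at most $r$ predictors that generates the same law for $(Y_t)_{t\ge0}$ as $S_P$ is equivalent to $S_P$;*

*b) if $S$ is reversible, every reversible system with at most $r$ predictors that generates the same law for $(y_1,y_2,\dots)$ as $S_P$ is equivalent to $S_P$.*

**Proof.** See Appendices A.5 and A.6. ■

For these systems $r$ need not be known. It is the smallest number of predictors that can generate the observed law, within the relevant class.

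### 3.3 Why Nonlinearity Helps

Define the operators
$$L=\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+b\cdot\nabla,\qquad D=c\cdot\nabla+\mu .$$
The law of $Y$ reveals $E[(w(L,D)1)(x_0)]$ for every noncommutative polynomial $w$. If $c$ were known to be zero, $D$ would be multiplication by $\mu$, and its powers would give the distribution of $\mu(x_t)$. When $c$ is unknown, multiplication and differentiation are confounded.

Write $\operatorname{ad}Z=[Z,\cdot\,]$. Because $\Omega$ is constant, the commutators
$$X_k=(\operatorname{ad}D)^kL,\qquad k\ge1,$$
have order at most one in every system. Now take a commutator identity that holds for all vector fields in $r$ variables but fails for first-order operators. Applied to the $X_k$, it produces a multiplication operator in the true system and in every rival at once. The resulting function of $x_t$ therefore has an identified law. For a linear system these functions are constant. For almost every system, $2r+1$ of them separate the points of $\mathbb R^r$.

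### 3.4 A Caveat: Surplus Predictors

The limit on the number of predictors cannot be dropped. If $\Omega$ is nonsingular, $u$ has a Brownian component independent of $v$. Replace that component by the output of an independent cancelling system with nonconstant $\mu$. The law of $Y$ is unchanged, there is one more predictor, and $R^2$ is strictly higher. The limit on $r$ thus plays the role of Robertson and Wright's assumption that no roots cancel.

## 4 Illustrative Examples

### 4.1 Bending the ARMA(1,1) System

Set $\theta=\lambda/2$ in Section 2.2. By (2), the largest $R^2$ consistent with $y$ is nine times the smallest.

Now keep the regression $\mu=\beta x$, but let the drift be $b=-\lambda x+\epsilon\tanh x$. For every $\epsilon\ne0$ and every $\rho$, Corollary 1 shows that no other analytic one-predictor system generates the same law. The same holds if the drift stays linear and the regression becomes $\beta x+\epsilon\tanh x$. The observer need not know either functional form.

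### 4.2 A Two-Point Predictive Space

Take $s=-\lambda x$ and $c>0$ in (3). Then
$$\mu_-(x)=a+c\big(\sqrt{\lambda^2x^2+\gamma^2}-\lambda x\big)$$
is an expected growth rate with a smooth floor at $a$. With $h=\exp\int q$, equation (3) gives $(h\mu_-)'=h'\mu_+$, so
$$\mu_-(x)=\frac1{h(x)}\int_{-\infty}^x\mu_+(\bar x)\,h'(\bar x)\,d\bar x .$$
The weaker twin forecasts like someone who knows only an upper limit for the stronger twin's predictor. The two values of $R^2$ resemble the two linear bounds, but here no intermediate value is attained in the analytic one-predictor class.

## 5 Discussion

These are population results, and no rate of estimation is claimed. The proofs use moments of high order. Near a linear system, identification is presumably weak, and the Robertson–Wright interval should remain the relevant description for moderate samples.

The results concern diffusions with constant $\Omega$. They do not cover arbitrary nonlinear models in discrete time, or state-dependent volatility. For $r\ge2$ three questions remain open: the classification of the exceptional systems, the case $c=0$ when rivals may have $c\ne0$, and discrete sampling of nonreversible predictors.

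## 6 Conclusions

Among analytic one-predictor diffusion systems, a series that is not white noise has a continuum of explanations only if it comes from a linear system. Otherwise it has at most two. With several predictors, nonzero correlation and a continuous record, the smallest explanation is almost always unique. In that case the law of the predicted series determines how well its unobserved predictors would forecast it.

# Appendix

## A Proofs and Derivations

A tilde marks the second of two systems. An operator "is a function" if it is multiplication by that function. Let $\mathcal C$ be the smooth functions whose derivatives of all orders, including zero, grow at most polynomially. Let $\mathcal C_1$ be those for which all these derivatives grow at most linearly.

We repeatedly use the following fact.

**(M)** A finite signed measure with an exponential moment is determined by its moments. This applies to the image of $f\,p\,dx$, for $f$ of polynomial growth, under a map of at most quadratic growth.

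### A.1 What the Law of $Y$ Reveals

Let $\mathcal A$ be the unital algebra generated by $L$ and $D$. Put
$$\omega(T)=\int (T1)\,p\,dx,\qquad K_t^zf(x)=E_x\big[e^{zY_t}f(x_t)\big].$$
The noise is additive, so A1 gives deterministic bounds, on bounded time intervals, for the derivatives of $(x_t,Y_t)$ with respect to $x_0$. Hence $K_t^z$ preserves $\mathcal C$ for imaginary $z$. By Itô's formula, $K^z_tf$ is the unique smooth, polynomially bounded solution of the backward equation with generator $L+zD+\frac12z^2\sigma^2$ and initial value $f$.

**Lemma 1** *Suppose two systems generate the same law for $Y$.*

*a) $\omega(w(L,D))$ is the same in both, for every noncommutative polynomial $w$.*

*b) Suppose finitely many such polynomials are functions in $\mathcal C_1$ in both systems, forming vectors $\Phi$ and $\tilde\Phi$. Then the processes $(\Phi(x_t),Y_t)$ and $(\tilde\Phi(\tilde x_t),\tilde Y_t)$ have the same law.*

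**Proof.** Consider $\int (G_1\cdots G_n1)\,p$, where each $G_j$ is $L$, $D$ or some $K_t^z$ with $z$ imaginary. We show that it is determined by the law of $Y$, by induction on the number of factors $L$ and $D$.

With no such factors, it is a joint characteristic function of increments of $Y$. Otherwise, replace the leftmost such factor by $K_t^z$ and differentiate at $t=0$. Dominated convergence applies because the function to its right lies in $\mathcal C$. The coefficients of $z^0$ and $z^1$ put $L$ and $D$ in that position. This completes the induction and proves a).

In b), it follows that all expectations
$$E\prod_jF_j(\Phi(x_{t_j}))\,e^{z_j(Y_{t_j}-Y_{t_{j-1}})}$$
with polynomial $F_j$ agree. Since $\Phi(x_t)$ has all exponential moments, summing power series gives equality of the joint characteristic functions. ■

**Lemma 2** *If two reversible systems generate the same law for $(y_1,y_2,\dots)$, they generate the same law for $Y$.*

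**Proof.** Take $\Sigma=I$ and $p=e^{2U}$. For real $z$, the Girsanov and Feynman–Kac formulas give
$$K^z_t=e^{-U-zc\cdot x}\,e^{-tH_z}\,e^{U+zc\cdot x},$$
where
$$H_z=-\tfrac12\Delta+\tfrac12|b+zc|^2+\tfrac12\operatorname{div}b-z\mu-\tfrac12z^2\sigma^2 .$$
By A2, $|b|$ grows at least linearly. So $H_z$ is self-adjoint and bounded below on $L^2(dx)$.

The joint moment generating function of consecutive increments of $Y$, over lengths $t_1,\dots,t_n$, is finite. As a function of one length $t_j$, it equals $\int g\,(K^z_{t_j}f)\,p$. Here $g$ and $f$ are the conditional expectations of the earlier and later factors given the state. They have all moments under $p$, so $ge^{U-zc\cdot x}$ and $fe^{U+zc\cdot x}$ lie in $L^2(dx)$.

By the spectral theorem the function equals $\int s^{t_j}\,dm(s)$, for a finite signed measure $m$ on a bounded interval $(0,M]$. Its values at nonnegative integers determine $m$, and hence its values at all $t_j\ge0$. Extend from integer to real lengths one coordinate at a time. ■

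### A.2 Cancelling Systems and Twins

Until the end of A.4, $r=1$ and all systems are analytic. Thus $p'=2bp$.

Conjugating by a positive function $h$, that is $T\mapsto hTh^{-1}$, does not change functions, orders or leading coefficients. We use two such conjugations. Conjugation by $\sqrt p$ gives
$$L=\tfrac12\partial^2-V,\qquad D=c\partial+m,\qquad V=\tfrac12(b^2+b'),\qquad m=\mu-cb. \tag{4}$$
Here $V\to\infty$ in both tails.

**(U)** Any solution of $\frac12e''=Ve$ with $e,e'\in L^2$ is a multiple of $\sqrt p$, because its Wronskian with $\sqrt p$ is constant and integrable. So $V$ determines $b$. If $V$ is quadratic, then $\sqrt p$ is the Gaussian ground state and $b$ is affine.

If $c\ne0$, choose a constant $a$ and put $q=(\mu-a)/c$. Conjugation by $h=\exp\int q$ gives
$$D=c\partial+a,\qquad L=\tfrac12\partial^2+(b-q)\partial+\big(\tfrac12q^2-\tfrac12q'-bq\big),\qquad Lh=0. \tag{5}$$

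*Cancelling systems.* If $\mu$ is constant, $Y$ is a Brownian motion with drift. If $\mu=a+2cb$, integration by parts gives $\int(Df)p=a\int fp$, while $\int(Lf)p=0$. Hence
$$\int(K^z_tf)\,p=e^{(az+\sigma^2z^2/2)t}\int fp,$$
and $Y$ is again a Brownian motion with drift.

*Twins.* Since $q'/q=s'/\sqrt{s^2+\gamma^2}$, both twins satisfy A1 to A3. Also $q,1/q\in\mathcal C$, and $s=q/2-\gamma^2/(2q)$.

Apply (5) to $S_-$ with $h$, and to $S_+$ with $h'=qh$. Then
$$L_-=\tfrac12\partial^2+(b_--q)\partial+\gamma^2/2 .$$
The operators $L_+$ and $L_-+(b_--q)'$ have the same derivative terms and both annihilate $h'$, so they are equal. Therefore $\partial L_-=L_+\partial$ and $\partial D_-=D_+\partial$.

Undoing the conjugations, the operator $Jf=f+f'/q$ satisfies
$$JL_-=L_+J,\qquad JD_-=D_+J,\qquad J1=1 .$$
By uniqueness for the backward equation, $J$ also intertwines the operators $K^z_t$ of the two systems. Moreover $p_+\propto q^2p_-$ and $q^2p_--(qp_-)'=\gamma^2p_-$. Hence $\int(Jf)p_+=\int fp_-$, the constant being fixed by $J1=1$. So all joint characteristic functions of increments of $Y$ agree.

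The forecasts $F_\pm(x)=E[y_1\mid x_0=x]=\int_0^1K^0_t\mu_\pm\,dt$ satisfy $F_+=JF_-$. Since $(JF)^2=J(F^2)+(F'/q)^2$,
$$\operatorname{var}F_+-\operatorname{var}F_-=\int (F_-'/q)^2\,p_+ .$$
By reversibility, $\operatorname{cov}(F_-,\mu_-)=\int_0^1\operatorname{var}(K^0_{t/2}\mu_-)\,dt>0$. So $F_-$ is not constant, and $R^2(S_-)<R^2(S_+)$.

Linear systems are Gaussian, so the "if" part of Proposition 1 is now proved.

### A.3 Lemmas for One Predictor

Let $\mathrm{St}_n(T_1,\dots,T_n)=\sum_\pi\operatorname{sgn}(\pi)\,T_{\pi1}\cdots T_{\pi n}$, and let $\mathrm{Wr}$ denote a Wronskian. For a constant $\nu$ put $Z_f=f\partial+\nu f'$, so that $[Z_f,Z_g]=Z_{fg'-f'g}$. Identities of the following type are classical for vector fields on the line (Razmyslov, 1994).

**Lemma 3** *a) $\mathrm{St}_3(Z_{f_1},Z_{f_2},Z_{f_3})=\nu(1-\nu)\,\mathrm{Wr}(f_1,f_2,f_3)$.*

*b) $\mathrm{St}_3(\operatorname{ad}Z_{f_1},\operatorname{ad}Z_{f_2},\operatorname{ad}Z_{f_3})\,Z_g=-2Z_{\mathrm{Wr}(f_1,f_2,f_3)g}$.*

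*c) For any operators $T_i=f_i\partial+g_i$,*
$$\mathrm{St}_4(\operatorname{ad}T_1,\dots,\operatorname{ad}T_4)\,T_5=-2f_5\det\big(f_i,f_i',f_i'',g_i'\big)_{i\le4}.$$

**Proof.** By translation and multilinearity, it suffices to compare coefficients at $x=0$ for monomial arguments. Give $x$ weight $1$ and $\partial$ weight $-1$.

In a), three distinct monomial fields have total weight at least zero. Only $(f_1,f_2,f_3)=(1,x,x^2)$, acting on a constant, contributes at the origin. The value is $2\nu(1-\nu)$. Part b) is a) with $\nu=-1$, applied to $g$.

In c), constant arguments contribute nothing. Four distinct nonconstant monomial operators have total weight at least one, with equality only for $\partial,x\partial,x^2\partial,x$. So the coefficient of $\partial$ vanishes at the origin. The scalar coefficient arises only from these four with $T_5=\partial$. The expansion
$$\mathrm{St}_4(T_1,\dots,T_4)=[T_1,T_2]\circ[T_3,T_4]-[T_1,T_3]\circ[T_2,T_4]+[T_1,T_4]\circ[T_2,T_3], \tag{6}$$
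where $\circ$ is the anticommutator, gives the value $-4$. ■

**Lemma 4** *Let $\tau,\tilde\tau:\mathbb R\to\mathbb R^n$ be analytic, with first two components $(f,f'^2)$ and $(\tilde f,\tilde f'^2)$, where $f$ is not constant. Let $E$ be a set of pairs $(x,\tilde x)$ with $\tau(x)=\tilde\tau(\tilde x)$, involving uncountably many $x$. Then $\tau=\tilde\tau\circ\iota$ for some $\iota(x)=\pm x+\text{const}$ whose graph meets $E$. If the second components are instead $f'$ and $\tilde f'$, the same holds with the plus sign.*

**Proof.** Discard the countably many $x$ with $f'(x)=0$. Near any remaining pair, the equation $f(x)=\tilde f(\tilde x)$ defines an analytic graph $\tilde x=\iota(x)$. Countably many such graphs cover the remaining pairs, so one contains uncountably many of them. On that graph $\tau=\tilde\tau\circ\iota$ identically. The second components give $\iota'^2=1$, or $\iota'=1$. The identity extends to $\mathbb R$ by analyticity. ■

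**Lemma 5** *Suppose two systems generate the same law for $Y$. Suppose some polynomial in $L,D$ is a function in $\mathcal C_1$ in both, and is nonconstant in one. Then the systems are equivalent.*

**Proof.** Call the function $\phi$, use (4), and put $G=[L,\phi]=\phi'\partial+\frac12\phi''$. The following polynomials are functions in both systems:
$$\begin{aligned}
\phi_1&=[G,\phi]=\phi'^2,\\
\phi_2&=[D,\phi]=c\phi',\\
\phi_3&=\phi_1D-\phi_2G=\phi'^2m-\tfrac12c\phi'\phi'',\\
\phi_4&=G^2-[L,\phi_1]-2\phi_1L=2\phi'^2V-\tfrac12\phi'\phi'''-\tfrac34\phi''^2 .
\end{aligned}$$
By Lemma 1, the joint moments of $(\phi,\phi_1,\dots,\phi_4)$ agree. Apply (M) to the map $\phi_1$, with monomials in the five functions as weights. This shows that the joint moments also agree on each event $\{\phi_1\le M\}$. On that event all five functions grow at most quadratically. So their joint laws agree.

By Lemma 4, after a rigid motion of $\tilde x$ the five functions coincide. Since $\phi'$ has isolated zeros, $c$, $m$ and $V$ coincide. By (U), so do $b$ and $\mu$. The quadratic variation of $Y$ gives $\sigma$. ■

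For $c\ne0$, put $A=b-\mu/c$ and $X_0=L-D^2/(2c^2)$. Let $B$ be the scalar coefficient of $L$ in (5) when $a=0$. In that conjugation,
$$X_k=c^k\big(A^{(k)}\partial+B^{(k)}\big)\quad(k\ge0),\qquad V=\tfrac12(A^2+A')-B. \tag{7}$$

Call a system *curved* if $c\ne0$ and $A$ is not affine. Then $A''$ and $A'''$ are linearly independent, since otherwise $A''=Ce^{kx}$ with $C\ne0$ and $A'$ would be unbounded. Thus
$$W=\mathrm{Wr}(A'',A''')\not\equiv0 .$$

Call a curved system *special* if $B\in\operatorname{span}(1,A,A')$. Apply Lemma 3c to $D,X_0,X_1,X_2$, with $T_5=D$ or $T_5=X_1$. Up to nonzero constants this gives the functions
$$\mathrm{Wr}(A',A'',B')\qquad\text{and}\qquad A'\,\mathrm{Wr}(A',A'',B'). \tag{8}$$
Both lie in $\mathcal C_1$. If a curved system is not special, the Wronskian is not identically zero, so one of them is nonconstant.

For a special system, choose $a$ in (5) to remove the multiple of $A$ from $B$. Then, for constants $\nu$ and $\beta$,
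$$D=cZ_1+a,\qquad X_0=Z_A+\beta,\qquad \omega(Z_f)=\int f\eta,\qquad \eta=(q-2\nu b)p . \tag{9}$$
If $\nu\in\{0,1\}$ and $\eta=0$, the system is cancelling.

By (7), a special system has $|A|\to\infty$ in both tails. So $1,A,A',A''$ are linearly independent. Their four triple Wronskians form the curve
$$\tau=\big(\psi,\ \psi',\ W,\ \mathrm{Wr}(A,A',A'')\big),$$
where $\psi=\mathrm{Wr}(1,A,A')$ and $\psi'=\mathrm{Wr}(1,A,A'')\not\equiv0$. The first three components are bounded, and the last is $AW$ plus a bounded function. The curve has two useful properties.

**(T1)** It is injective outside a countable set. Otherwise Lemma 4, applied to pairs with $x\ne\tilde x$, would make it periodic. But if $W$ is periodic, the last component is unbounded.

**(T2)** For each polynomial $F$ without constant term, a fixed polynomial in $\operatorname{ad}D,\operatorname{ad}X_0,\operatorname{ad}X_1,\operatorname{ad}X_2$ sends $Z_f+\text{const}$ to $Z_{F(\tau)f}$. It depends only on $F$ and $c$. This follows from Lemma 3b.

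**Lemma 6** *Suppose the system is not cancelling. If $T\in\mathcal A$ satisfies $\omega(T_1TT_2)=0$ for all $T_1,T_2\in\mathcal A$, then $T=0$.*

**Proof.** Such operators form an ideal $\mathcal N$. Suppose it contains $T\neq0$, of order $k$ and with leading coefficient $\ell$.

If $\mathcal A$ contains a nonconstant function $\phi$, then $(\operatorname{ad}\phi)^kT=\pm k!\,\ell\phi'^k$ lies in $\mathcal N$. Its square has positive expectation, a contradiction. Such a $\phi$ exists in each of the following cases.

- If $c=0$, take $D=\mu$.
- If $c\ne0$ and $A$ is affine, take $X_1-A'D=cB'$. Were $B$ affine, (7) and (U) would make the system linear. The quadratic coefficient $\frac12q'(q'-2b')$ of $B$ would then vanish, and the system would be cancelling.
- If the system is curved but not special, use (8).
- If it is special with $\nu\notin\{0,1\}$, Lemma 3a gives $\psi\in\mathcal A$.

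There remain the special systems with $\nu\in\{0,1\}$. Here $Z_f$ is the operator product $f\partial$ or $\partial f$. In either case,
$$\sum_{j=0}^{k+1}(-1)^j\binom{k+1}jZ_{\psi^{k+2-j}}\,T\,Z_{\psi^{j+1}}=Z_g,\qquad g=\pm(k+1)!\,\ell\,\psi^2\psi'^{\,k+1},$$
because the sum applies $(\operatorname{ad}\psi)^{k+1}$ to $\partial T$ or to $T\partial$.

By (T2), $\mathcal N$ contains $Z_{F(\tau)g}$ for every polynomial $F$. By (9) and (M), the image of $g\eta\,dx$ under $\tau$ is zero. By (T1), $g\eta=0$. So $\eta=0$ and the system is cancelling, a contradiction. ■

### A.4 Proof of Proposition 1

Let $S$ and $\tilde S$ generate the same law for $y$. By Lemma 2 they generate the same law for $Y$.

If one is cancelling, this law is also generated by a system with constant $\mu$. In that system $\omega(T_1LT_2)=0$ for all $T_1,T_2$. By Lemmas 1 and 6, both $S$ and $\tilde S$ are then cancelling, which is case b).

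Assume from now on that neither is cancelling and that they are not equivalent. By Lemmas 1 and 6,
$$w(L,D)=0\iff w(\tilde L,\tilde D)=0 . \tag{10}$$
In a curved system, $[X_2,X_3]$ has leading coefficient $c^5W\not\equiv0$. In any other system $cm''=0$, and (4) gives $X_2=m'^2-c^2V''\in\mathcal C_1$, so $[X_2,X_3]=0$. By (10), either both systems are curved or neither is.

*Step 1: if neither is curved, both are linear.* If $c=\tilde c=0$, Lemma 5 applied to $D$ would make the systems equivalent. So we may assume $\tilde c\ne0$. By Lemma 5, $X_2$ is constant in both systems. Then $\tilde V$ is quadratic and $\tilde S$ is linear. If $c\ne0$, the same argument applies to $S$.

If $c=0$, then $m'$ is a nonzero constant and $X_1=-m'\partial$. The relation $(\operatorname{ad}X_1)^3L=0$ holds in the linear system $\tilde S$, and hence in $S$. There it says $V'''=0$, so $S$ is linear. This is case c).

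*Step 2: if both are curved, then $\tilde c^2=c^2$.* Use the polynomial $X_0=L-D^2/(2c^2)$ in both systems. In $\tilde S$ its coefficient of $\partial^2$ is $\delta=\frac12(1-\tilde c^2/c^2)$. Consider the three operators
$$\mathrm{St}_4(\operatorname{ad}X_0,\operatorname{ad}D,\operatorname{ad}X_1,\operatorname{ad}X_2)\,T,\qquad T\in\{D,X_1,X_2\}.$$
In $S$ they are functions, by Lemma 3c. So they commute in both systems.

In $\tilde S$ they have order at most two. Compute their top terms from (6), using
$$[f\partial^i,g\partial^j]=(ifg'-jf'g)\partial^{i+j-1}+\text{lower order}.$$
The first term of (6) does not contribute at top order. The anticommutator of $\operatorname{ad}(g_2\partial^2)$ and $\operatorname{ad}(g_1\partial)$ sends $f\partial$ to an operator whose coefficient of $\partial^2$ is
$$4g_1g_2f''-4g_1'g_2f'+(3g_1'g_2'-2g_1''g_2-g_1g_2'')f .$$
The other two terms of (6) antisymmetrise this in $g_1=\tilde A''$ and $g_2=\tilde A'''$. So the three coefficients of $\partial^2$ are nonzero multiples of
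$$\delta\,(4\tilde Wf'+\tilde W'f),\qquad f\in\{1,\tilde A',\tilde A''\}.$$

Commuting operators of order at most two have proportional coefficients of $\partial^2$. If $\delta\ne0$, the map $f\mapsto4\tilde Wf'+\tilde W'f$ therefore has rank at most one on a three-dimensional space. This is impossible, since its kernel has dimension at most one. So $\delta=0$. After reflecting $\tilde x$ if necessary, $\tilde c=c$.

*Step 3: both are special, with $\nu,\tilde\nu\in\{0,1\}$.* The functions (8) are now given by the same polynomials in both systems. By Lemma 5, both systems are special. By (T2) and Lemma 3a,
$$\mathrm{St}_3(Z_\psi,Z_{\psi A},Z_{\psi A'})=\nu(1-\nu)\psi^4$$
is also given by one polynomial in both. Lemma 5 forces $\nu,\tilde\nu\in\{0,1\}$.

*Step 4: $A$, $a$ and $\beta$ agree.* By (T2), (9), Lemma 1 and (M), the images of $\psi\eta\,dx$ and $\psi A\eta\,dx$ under $\tau$ equal their counterparts in $\tilde S$. By (T1) the first image is nonzero and has no atoms. Hence $\tau(x)\in\tilde\tau(\mathbb R)$ for uncountably many $x$.

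By Lemma 4 we may translate $\tilde x$ so that $\tilde\tau=\tau$. Then (T1) gives $\tilde\eta=\eta$ and $\tilde A=A$. The equations $\omega(D)=c\int\eta+a$ and $\omega(X_0)=\int A\eta+\beta$ give $\tilde a=a$ and $\tilde\beta=\beta$.

*Step 5: the systems are twins.* If $\nu=\tilde\nu$, then $B$ and $V$ agree, and (U) makes the systems equivalent. So $\nu\ne\tilde\nu$. This also shows that three inequivalent curved systems cannot share a law.

Say $\nu=0$ and $\tilde\nu=1$. In the conjugation (5),
$$L=\tfrac12\partial^2+(b-q)\partial+\lambda_0,\qquad \tilde L=L+A',$$
where $\lambda_0=\frac12q^2-\frac12q'-bq$ is constant. Thus $\partial L=\tilde L\partial$, and $\tilde Lh'=0$.

Since $b-q=\tilde b-\tilde q$, the ratios $\sqrt p/h$ and $\sqrt{\tilde p}/\tilde h$ are proportional. So $q\sqrt p$ solves $\frac12e''=\tilde Ve$. By (U), it is a multiple of $\sqrt{\tilde p}$, and the multiple is nonzero because $S$ is not cancelling. Hence $q$ has no zeros, and
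$$\tilde b=b+q'/q,\qquad\tilde q=q+q'/q .$$

Reflect both predictors if necessary, so that $q>0$. The drift $s=(b+\tilde b)/2$ satisfies A1 and the inequality in A2, and equals $q/2-\lambda_0/q$. It changes sign, so $\lambda_0>0$. With $\gamma^2=2\lambda_0$ we obtain $q=s+\sqrt{s^2+\gamma^2}$, which is (3).

Finally, twins are neither linear nor cancelling. Indeed $\mu_-$ and $\mu_--2cb_-$ each have a finite limit in one tail and diverge in the other, and the same holds for $S_+$. Twins are inequivalent because their $R^2$ differ. So they fall under Steps 2 to 5, and no third system shares their law. ■

### A.5 An Identity in $r$ Variables

**Lemma 7** *For each $r$ there is a real multilinear Lie polynomial $Q$ with two properties. Its value on first-order operators in at most $r$ variables is always a function. In $r$ variables this function is not always zero.*

**Proof.** Let $N=r^2+2r$. The fields $\partial_i$, $x_i\partial_j$ and $x_i\,x\cdot\nabla$ span a copy $\mathfrak s$ of $\mathfrak{sl}_{r+1}(\mathbb C)$. Take a basis $e_1,\dots,e_N$ of a compact real form, orthonormal for minus the Killing form $\kappa$. The matrices $\operatorname{ad}e_i$ are then real and skew. A *block* is a set of $N$ variables in which a polynomial alternates.

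*Step 1.* We construct a multilinear associative polynomial $\Pi$ in operators $\operatorname{ad}Z$, with all its variables grouped into blocks, that is nonzero on $\mathfrak s$ when every block is set to $e=(e_1,\dots,e_N)$. Such polynomials, and the trace device below, are due to Razmyslov (1994).

The matrices $\operatorname{ad}e_i$ are linearly independent. Hence
$$\sum_\pi\operatorname{sgn}(\pi)\,M_0(\operatorname{ad}Z_{\pi1})M_1\cdots(\operatorname{ad}Z_{\pi N})M_N$$
is nonzero at $Z=e$ for suitable matrices $M_j$: rank-one choices produce any minor of their array of entries. By Burnside's theorem and linearity, the $M_j$ may instead be taken to be products of matrices $\operatorname{ad}e_i$. Replace those factors by new variables $U_1,\dots,U_k$, obtaining a polynomial $f(Z;U)$.

Multiply $f$ by its reversal, written in fresh variables $(\bar Z;\bar U)$. Set $Z=\bar Z=e$ and sum over all basis values of $U=\bar U$. The result is $\pm\sum ff^\top\neq0$.

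It remains to reproduce this sum using blocks. If $g$ alternates in the block $Z$, then on $\mathfrak s$
$$\sum_i g(Z_1,\dots,[R,[\bar R,Z_i]],\dots,Z_N)=\kappa(R,\bar R)\,g .$$
The left side is again a polynomial alternating in $Z$. For each $j$, use this to insert $N-1$ factors $\kappa(R_{jl},\bar R_{jl})$. Then antisymmetrise over $\{U_j,R_{j1},\dots\}$ and over $\{\bar U_j,\bar R_{j1},\dots\}$. At $e$, only equal permutations of these two sets survive. The value is $\pm((N-1)!)^k\sum ff^\top\ne0$, as required.

*Step 2.* The element $\Pi(e)$ of the enveloping algebra is central, because $\operatorname{ad}Z$ acts on each block by its trace, which is zero. So it acts on $\mathfrak s$ as a scalar $\alpha\ne0$. On functions it commutes with each $\partial_j$ and annihilates constants. It therefore sends $x_1$ to a constant.

*Step 3.* Take copies $\Pi_0,\dots,\Pi_N$ of $\Pi$ in disjoint variables, and put
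$$Q=\sum_{\pi}\operatorname{sgn}(\pi)\,\Big[Z_{\pi0},\ \Pi_0\big(\Pi_1Z_{\pi1},\dots,\Pi_NZ_{\pi N}\big)\,T\Big].$$
Here $\pi$ permutes $\{0,\dots,N\}$, and the displayed arguments fill one block of $\Pi_0$. The variables of $Q$ consist of blocks, one alternating set of size $N+1$, and $T$.

Give each $x_i$ weight $1$ and each $\partial_i$ weight $-1$. There are at most $r$ monomial vector fields of weight $-1$, and at most $r^2$ of weight zero. So $N$ distinct ones have total weight at least $0$, and $N+1$ have total weight at least $1$. The argument $T$ has weight at least $-1$. Every value of $Q$ on monomial fields thus has nonnegative weight, and vanishes at the origin.

By translation, $Q$ vanishes on all vector fields. Taking the vector part of a first-order operator is a Lie homomorphism, so all values of $Q$ are functions.

Finally, set $Z_0=x_1$, $Z_i=e_i$, $T=\partial_1$, and all blocks equal to $e$. By Step 2, the terms with $\pi0\ne0$ vanish. The rest sum to $N!\,\alpha^{N+1}[x_1,\partial_1]\neq0$. By multilinearity, $Q$ is also nonzero on some real arguments. ■

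### A.6 Proof of Proposition 2

Choose linear coordinates with $\Sigma=I$. The perturbations of $\mu$ and $b$ are then $g$ and $\nabla U$, where $g$ and $U$ are arbitrary polynomials of degree at most $d$, multiplied by a fixed Gaussian.

*Step 1: operators of gradient type.* Call $\nabla f\cdot\nabla+f_0$ an operator of *gradient type*. Every polynomial first-order operator is a linear combination of brackets of polynomial operators of this type. Indeed, brackets with $\partial_1$ give all such operators of gradient type. For a monomial $f$ of degree $k$ in $x_i$,
$$[x_i\partial_i,\nabla f\cdot\nabla]=k\,\nabla f\cdot\nabla-2(\partial_if)\partial_i ,$$
which gives the remaining fields.

Let $Q$ from Lemma 7 have $n/2$ arguments, and put
$$\hat Q(T_1,\dots,T_n)=Q([T_1,T_2],\dots,[T_{n-1},T_n]).$$
Its value at a point is a nonzero multilinear form in the $n$-jets of operators of gradient type.

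The same is true of its derivative in any direction $\xi\neq0$. To see this, multiply one argument of a nonzero value of $Q$ by a suitable cutoff. The resulting function is nonzero and compactly supported, so its derivative along $\xi$ is nonzero somewhere. Translate that point, replace the arguments by Taylor polynomials, and expand them in brackets as above.

*Step 2: the jets of the $X_k$ vary freely.* Write $\partial_c=c\cdot\nabla$. Induction on $k$ gives
$$X_k=\big(\partial_c^kb-\nabla\partial_c^{k-1}\mu\big)\cdot\nabla-\tfrac12\Delta\partial_c^{k-1}\mu+E_k .$$
Here the function $E_k$ is a polynomial in derivatives of $\mu$ of order at most $k$, and of $b$ of order at most $k-1$. The vector coefficients are bounded with all their derivatives, and the scalar coefficient lies in $\mathcal C_1$. Brackets preserve these two properties.

The perturbation changes $X_k$ by an operator of gradient type. Let $U_j$ and $g_j$ denote homogeneous Taylor parts at a point. The Taylor part of degree $j$ of the change in $X_k$ is
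$$\big(\nabla\partial_c^kU_{k+1+j}\big)\cdot\nabla-\tfrac12\Delta\partial_c^{k-1}g_{k+1+j},$$
plus terms involving only lower Taylor parts of $U$ and $g$. A nonzero homogeneous operator with constant coefficients is surjective between the corresponding spaces of homogeneous polynomials. Since $c\ne0$, the displayed term can be any operator of gradient type with homogeneous coefficients of degree $j$.

Use the indices $k=(n+1)i$ for $1\le i\le(2r+1)n$. The ranges of degrees $[k+1,k+1+n]$ are disjoint. Let $K$ be the largest degree that occurs, and set $d=3K+1$. By Hermite interpolation, the $K$-jets of $U$ and $g$ at two distinct points can be prescribed arbitrarily.

Consider the map from $P$ to the $n$-jets, at two distinct points, of the changes in all these $X_k$. By the triangular structure just described, it is a submersion into the product of the spaces of jets of gradient type.

*Step 3: an injective immersion.* Divide the indices into $2r+1$ groups of size $n$. Let $\phi_j$ be $\hat Q$ evaluated on the $X_k$ of group $j$, and put $\Phi=(\phi_1,\dots,\phi_{2r+1})$.

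For $x\ne\bar x$, the condition $\phi_j(x)=\phi_j(\bar x)$ is a polynomial equation in the jets of group $j$. Its coefficients are smooth in $(x,\bar x)$. By Step 1, its part of top degree is a fixed nonzero form. So each solution is a zero, with nonzero gradient in those jets, of the polynomial or of one of its finitely many partial derivatives.

Different groups involve disjoint jets. By Step 2, the triples $(x,\bar x,P)$ with $x\ne\bar x$ and $\Phi(x)=\Phi(\bar x)$ lie in finitely many submanifolds of codimension $2r+1$. These have smaller dimension than the space of $P$, so their projection on it has measure zero.

The same argument applies to the equations $\xi\cdot\nabla\phi_j(x)=0$ with $|\xi|=1$. So $\Phi$ is an injective immersion for almost every $P$. Fix such a $P$.

*Step 4: comparison with a rival.* Let $\tilde S$ have at most $r$ predictors and generate the same law for $Y$. Normalise $\tilde\Sigma=I$. By Lemma 7 and Step 2, the polynomials defining $\Phi$ are functions $\tilde\Phi$ in $\tilde S$, and all these functions lie in $\mathcal C_1$.

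By Lemma 1b, $(\Phi(x_t),Y_t)$ and $(\tilde\Phi(\tilde x_t),\tilde Y_t)$ have the same law. The quadratic variation of $\Phi(x_t)$ has a density of rank $r$, so $\tilde S$ has exactly $r$ predictors. The Borel map $\pi=\Phi^{-1}\circ\tilde\Phi$ is defined almost everywhere, and $(\pi(\tilde x_t),\tilde Y_t)$ has the finite-dimensional distributions of $(x_t,Y_t)$.

We next show that $\pi$ has a continuous version. Fix $k>2r$ and a ball $\mathcal B$. For $t\le1$,
$$E|\pi(\tilde x_t)-\pi(\tilde x_0)|^k=E|x_t-x_0|^k\le Ct^{k/2}.$$
By the standard local Gaussian lower bound, the density of $(\tilde x_0,\tilde x_t)$ is at least $C^{-1}t^{-r/2}$ at pairs in $\mathcal B$ within distance $\sqrt t$. Hence, for $\epsilon\le1$,
$$\iint_{\mathcal B^2,\ |x-\bar x|\le\epsilon}|\pi(x)-\pi(\bar x)|^k\,dx\,d\bar x\le C\epsilon^{r+k}.$$
Summing over dyadic $\epsilon$ shows that $\pi$ lies in the Sobolev space $W^{1/2,k}(\mathcal B)$. Since $k>2r$, it has a continuous version.

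For that version, $\Phi\circ\pi=\tilde\Phi$ everywhere. As $\Phi$ is an immersion, $\pi$ is smooth. Comparing quadratic variations gives $\nabla\pi\,\nabla\pi^\top=I$. So $\pi$ is a local isometry of $\mathbb R^r$, and is therefore affine.

After this affine change, $(\tilde x,\tilde Y)$ and $(x,Y)$ have the same law. They therefore have the same drift and covariance. This proves a).

If $S$ is reversible, so is $S_P$. Part b) then follows from Lemma 2. ■
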